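# The Exact Convergence Region of Douglas-Rachford Splitting with a Single Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Douglas-Rachford (DR) splitting is a standard method for convex quadratic programs (QPs), but every iteration solves a linear system with matrix $I+M$, where $M$ is the KKT matrix. The DR-GD algorithm of Xiong et al. (2025) takes one gradient step on that system instead, and is stated to converge on every solvable convex QP. In this work, we show that this statement needs a hypothesis on the Hessian $P$, and we determine the hypothesis exactly. With a constant step $\eta$, convergence of the unmodified iteration is guaranteed if and only if $\|P\|\le 2$ and $\eta\|I+M\|^2<4/3$. In this region the convergence is linear on every solvable QP, without strong convexity or uniqueness, and the squared KKT residual is $o(1/k)$ for every closed convex constraint cone. Rescaling the objective puts any convex QP in the region. For smaller steps, the iteration is averaged in an explicit norm, which gives a dimension-free depth bound for the unrolled network.

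## 1 Introduction

Convex QPs minimize a convex quadratic function under linear constraints, and they arise throughout control, finance and statistics. The widely used solvers OSQP (Stellato et al., 2020) and SCS (O'Donoghue, 2021) are built on DR splitting (Lions & Mercier, 1979). Their linear system solves make them hard to unroll into neural networks.

Recently, Xiong et al. (2025) removed this obstacle. Their DR-GD algorithm writes the linear system as a least-squares problem and takes a single gradient step from the previous iterate. Their main result, Proposition 1 of that paper, asserts convergence to a solution, with no rate and no condition on the Hessian. The proof assumes Wolfe steps that are smaller than $1/\|I+M\|^2$.

However, that proof treats the previous inner iterate as a fixed parameter, although it is part of the state. The feedback between the inner and outer iterates can be unstable, and we show that the assertion fails for a strongly convex QP in one variable. We are therefore led to ask:

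*On which problems, with which steps, and how fast does DR-GD converge?*

We answer this question for constant steps, without changing the iteration. Our contributions are:

- **Exact Convergence Region:** DR-GD converges when $\|P\|\le2$ and $\eta\|I+M\|^2<4/3$. Neither bound can be relaxed, however far the other is tightened.
- **Convergence Rates:** Throughout this region, we prove linear convergence for QPs and a last-iterate rate for general cones.
- **Depth Guarantee:** We identify a norm in which DR-GD is averaged. As a consequence, one fixed choice of network weights gives a KKT residual of order $1/\sqrt L$ at depth $L$ on all normalized instances.

## 2 Related Works

**Inexact DR Splitting.** Classical results require summable errors (Eckstein & Bertsekas, 1992). Later results use relative-error tests (Alves et al., 2019; Marcavillaca & Roldán, 2026). DR-GD enforces neither condition. Convergence with a fixed number of warm-started inner steps is known for the nested primal-dual method of Chen & Loris (2018) and for the preconditioned DR method of Bredies & Sun (2015).

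The latter is the closest rigorous result. It applies a symmetric preconditioner to a Schur complement, whereas DR-GD updates both blocks through the normal equations of a nonsymmetric system. We borrow from it the idea of adding the gap between preconditioner and operator to the Lyapunov function.

**Step-Size Thresholds.** The constant $4/3$ is known to be tight for the Chambolle-Pock method (Li & Yan, 2022; Banert et al., 2023), and our step-size counterexample uses the same eigenvalue crossing at $-1$. The constant $2$ is familiar from splittings with an explicit gradient step (Davis & Yin, 2017). Large-step ranges need not survive when a third function is added (Dai & Yan, 2026), and none of these results covers DR-GD.

Our Fourier argument follows the method of integral quadratic constraints (Megretski & Rantzer, 1997; Lessard et al., 2016). One step uses the descent property of the direction $(I+M)^\top Mz$, known from projection methods (Solodov & Tseng, 1996).

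**Matrix-Free Methods and Unrolling.** Lu & Yang (2025) give an accelerated matrix-free QP method with a linear rate, which Yang et al. (2024) unroll. We do not claim a better complexity than that method. To our knowledge, the only earlier convergence analysis of DR-GD is that of Xiong et al. (2025).

## 3 Preliminaries

Unmarked norms are Euclidean or spectral. For a symmetric matrix $G$, we write $\|a\|_G^2=a^*Ga$, even when $G$ is indefinite. A superscript $+$ marks the next iterate, and $\Delta a=a^+-a$.

### 3.1 Quadratic Programs

We study

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad b-Ax\in\mathcal K,\tag{1}$$

where $P=P^\top\succeq0$, $A\in\mathbb R^{m\times n}$, and $\mathcal K$ is a closed convex cone with dual cone $\mathcal K^*$. A QP is the case $\mathcal K=\mathbb R^m_+$. Let

$$M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\end{bmatrix},\qquad \mathcal C=\mathbb R^n\times\mathcal K^*.$$

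With $N_{\mathcal C}$ denoting the normal cone, the KKT conditions are

$$0\in Mu+q+N_{\mathcal C}(u).\tag{2}$$

We call the problem *solvable* if (2) has a solution, and we measure accuracy by

$$\operatorname{res}(u)=\operatorname{dist}\big(0,\,Mu+q+N_{\mathcal C}(u)\big).$$

Throughout,

$$B=I+M,\qquad S=I+P+A^\top A .$$

Since $M$ is monotone, all singular values of $B$ are at least $1$. Since $\|x\|_S^2\le\|B(x,0)\|^2$, we have $\|S\|\le\|B\|^2$.

### 3.2 DR-GD Algorithm

By default, DR-GD starts from $\tilde u^0=w^0=0$. It iterates

$$\begin{aligned}
\rho^k&=B\tilde u^k-w^k+q, &\qquad \tilde u^{k+1}&=\tilde u^k-\eta^kB^\top\rho^k,\\
u^{k+1}&=\Pi_{\mathcal C}(2\tilde u^{k+1}-w^k), & w^{k+1}&=w^k+u^{k+1}-\tilde u^{k+1},
\end{aligned}\tag{3}$$

and outputs $u^k=(u_x^k,u_y^k)$. For a nonzero gradient $t=B^\top\rho^k$, the Wolfe conditions with parameters $c_1,c_2$ on the least-squares subproblem reduce to

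$$1-c_2\le\eta^k\|Bt\|^2/\|t\|^2\le2(1-c_1).\tag{4}$$

The projection acts as the identity on the first block. Hence the first blocks of $w^k$ and $\tilde u^k$ agree after one iteration, from any start. We may therefore write

$$\tilde u=z=(x,y),\qquad w=(x,v),$$

and call $s=(x,y,v)$ the *state*. For a constant step $\eta$, (3) is a continuous map $s^+=Ts$. Its fixed points are exactly the pairs $\tilde u=u^*$, $w=w^*:=Bu^*+q$ with $u^*$ a solution of (2).

## 4 Convergence of DR-GD

We first state the convergence region. We then describe the structure behind it and apply that structure to the unrolled network.

### 4.1 Convergence Region

**Theorem 1.** *Let $\theta>0$, and run DR-GD with the constant step $\eta=\theta/\|I+M\|^2$.*

*(i) Suppose that (1) is solvable, $\|P\|\le2$ and $\theta<4/3$. From every starting point, $\tilde u^k$ and $u^k$ converge to a common solution $u^*$ of (2), $w^k\to w^*$, and $\operatorname{res}(u^k)^2=o(1/k)$. If $\mathcal K$ is polyhedral, all three sequences converge R-linearly.*

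*(ii) Let $p\ge0$. If $p>2$ or $\theta\ge4/3$, there is a solvable QP with $\|P\|\le p$ and $n,m\le2$ on which the iterates $(\tilde u^k,w^k)$ started at zero do not converge. If $p>2$ or $\theta>4/3$, the QP can be chosen so that the output $u^k$ also fails to converge to a solution.*

Part (i) is proved in Appendix A and part (ii) in Appendix C.

Dividing $(P,c)$ by $\max\{1,\|P\|/2\}$ preserves the minimizers and rescales the multipliers. After this one scaling, DR-GD solves every solvable convex QP at a linear rate. Linear programs need no scaling.

Part (i) also covers a line search. Armijo backtracking with $c_1\le1/3$ always accepts a fixed trial step below $4/(3\|B\|^2)$, by the upper inequality in (4).

### 4.2 An Explicit Norm

Exact DR splitting needs no bound on $P$, so the threshold $2$ calls for an explanation. Define

$$g=A^\top y,\qquad \xi=x+g,\qquad f=(I-P)x,$$

$$D=\eta^{-1}I-I-AA^\top,\qquad E=(\eta S)^{-1}-I.$$

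Lemma 5 below shows that, for $q=0$, the gradient step satisfies

$$E\Delta\xi=f-\xi^+,\qquad D\Delta y=v-y^++A(f-g^+).\tag{5}$$

If $D$ and $E$ were zero, $z^+$ would be the resolvent of the skew part of $M$, evaluated at $((I-P)x,v)$. Thus DR-GD contains an explicit gradient step on the objective whose length is one, whatever $\eta$ is. That step is nonexpansive exactly when $\|P\|\le2$.

Equation (5) suggests the quadratic form

$$W(s)=\|x\|^2+\|v\|^2+\|y\|_D^2+\|\xi\|_E^2.$$

**Proposition 2.** *Let $\|P\|\le2$ and $0<\eta\|S\|\le\vartheta<1$. Then $W$ is positive definite, and $T$ is $\frac{1+\vartheta}2$-averaged in the norm $\sqrt W$. That is, for all states $s,s'$,*

$$W(Ts-Ts')\le W(s-s')-\frac{1-\vartheta}{1+\vartheta}\,W\big((Ts-s)-(Ts'-s')\big).\tag{6}$$

*For every initial state, every solution $u^*$ and every $k\ge1$,*

$$\operatorname{res}(u^k)^2\le\frac{6(1+\vartheta)}{\eta(1-\vartheta)^2\,k}\Big(\|w^0-w^*\|^2+\frac2\eta\|\tilde u^0-u^*\|^2\Big).\tag{7}$$

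The proof is in Appendix B. The bound $\eta\|S\|<1$ is also sharp. For $P=2$, $A=0$, $b=0$ and $c=2$, the iteration gives $x^++1=(1-6\eta)(x+1)$. Started at zero, this does not converge once $\eta\|S\|=3\eta\ge1$.

### 4.3 Algorithm Unrolling

A layer of DR-GD Net (Xiong et al., 2025, Algorithm 3) is iteration (3) with learned channel-mixing matrices and a sigmoid gate on the step. The network starts from $\tilde u^0=0$ and $w^0=q+\Pi_{\mathcal C}(-q)$.

Take one channel, all mixing and output weights equal to $1$, gate parameters equal to $0$, and step priors equal to $1/4$. Each layer is then (3) with $\eta=1/8$.

**Corollary 3.** *On every solvable instance with $\|P\|\le2$ and $\|A\|\le1$, the output of this network at depth $L$ satisfies*

$$\operatorname{res}(u^L)\le\frac{76\,\|u^*\|}{\sqrt L}$$

*for every solution $u^*$.*

Any instance can be normalized in this way by scaling $(P,c)$ and $(A,b)$. The weights and the constant do not depend on the instance or its size.

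## 5 Non-Convergent Instances

Xiong et al. (2025) assume Wolfe steps that are smaller than the strong monotonicity modulus of $B$ divided by $\|B\|^2$. That modulus is $1$. The next result shows that these assumptions fail to give convergence for two separate reasons.

**Proposition 4.** *Start DR-GD at zero.*

*(i) Let $P\succeq0$ have a unit eigenvector $e$ with eigenvalue $p>2$, and let $(p-2)a^2>1$. Consider*

$$\min\ \tfrac12x^\top Px\quad\text{s.t.}\quad a\,e^\top x\le1.$$

*For every sufficiently small constant step $\eta>0$, the output $u^k$ does not converge to a solution.*

*(ii) There is a strongly convex QP with $\|P\|=1/100$, and a sequence of steps $\eta^k<1/\|B\|^2$ satisfying (4) with $c_1=10^{-4}$ and $c_2=0.9$, for which $u^k$ does not converge.*

The proof is in Appendix C. The steps in part (i) satisfy (4) whenever $c_1\le1/2$ and $c_2\ge1-\eta$. So every Hessian excluded by Theorem 1 has a counterexample, and shrinking the step does not help. Part (ii) shows that constant steps cannot be replaced by arbitrary Wolfe steps in Theorem 1.

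## 6 Conclusions

We determined the exact convergence region of constant-step DR-GD in terms of $\|P\|$ and $\eta\|I+M\|^2$, and proved rates throughout it. The practical rule is to scale the objective until $\|P\|\le2$ and then keep the step fixed below $4/(3\|I+M\|^2)$. Two questions remain open: whether exact line search converges when $\|P\|\le2$, and how the region changes with several gradient steps per iteration.

## A Proof of Theorem 1(i)

The argument has three parts:

- Lemma 5 gives an energy identity for the gradient step.
- Lemma 6 shows that the dissipation in this identity is nonnegative when summed over time, although $D$ and $E$ may be indefinite.
- Lemma 7 turns this into a stability estimate for $T$, from which the theorem follows.

From (3), we have $u^+=z^++\Delta w$ and $z^+-w^+\in N_{\mathcal C}(u^+)$. In particular,

$$\operatorname{res}(u^+)\le\|Mu^++q+z^+-w^+\|=\|\rho^++M\Delta w\|.\tag{8}$$

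Call a sequence of states *admissible* if

$$\Delta z=-\eta B^\top(Bz-w)\tag{9}$$

at every step. No condition is placed on $v^+$. For each step, put

$$\phi=-2\langle y^++\Delta v,\ y^+-v^+\rangle .$$

The difference of two runs of DR-GD is admissible. It has $\phi\le0$ at every step, because $N_{\mathcal K^*}$ is monotone.

**Lemma 5.** *For any $\eta>0$, every admissible sequence satisfies (5) and*

$$\phi=W(s^+)-W(s)+\mathcal D,\tag{10}$$

*where*

$$\mathcal D=\|\Delta v\|^2+\|\Delta y\|_D^2+\|\Delta\xi\|_E^2+\|g^++\xi^+-f\|^2+\|x\|^2-\|f\|^2 .$$

*Proof.* Put $r=Px+g=\xi-f$, so that $Bz-w=(r,\ y-Ax-v)$. Direct multiplication gives

$$[\,I\ \ A^\top]\,B^\top=[\,S\ \ 0\,],\qquad [\,0\ \ I\,]\,B^\top=[\,A\ \ I\,].\tag{11}$$

Hence $\Delta\xi=-\eta Sr$. Since $r-x=g-f$, also $\Delta y=-\eta\big(y-v+A(g-f)\big)$. These two equations rearrange to (5).

Expanding $\phi$ and using (5),

$$\begin{aligned}
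\phi&=2\langle v^+,\Delta v\rangle+2\langle y^+,v-y^+\rangle\\
&=2\langle v^+,\Delta v\rangle+2\langle y^+,D\Delta y\rangle+2\langle\xi^+,E\Delta\xi\rangle+2\langle g^+,g^+-f\rangle+2\langle\xi^+,\xi^+-f\rangle .
\end{aligned}$$

Apply $2\langle a^+,G\Delta a\rangle=\|a^+\|_G^2-\|a\|_G^2+\|\Delta a\|_G^2$ to the first three terms. Since $\xi^+-g^+=x^+$, the parallelogram law shows that the last two terms sum to

$$\|x^+\|^2+\|g^++\xi^+-f\|^2-\|f\|^2 .$$

This gives (10). ∎

**Lemma 6.** *Let $\|P\|\le2$ and $\theta=\eta\|B\|^2<4/3$. There is $\kappa>0$ such that every admissible sequence with $s^0=0$ that tends to zero geometrically satisfies*

$$\sum_k\phi_k\ge\kappa\sum_k\|\Delta s^k\|^2.$$

*Proof.* By (10), $\sum\phi_k=\sum\mathcal D_k$. Extend the sequence by zero to $k<0$; then (9) holds for all integers $k$. For $\zeta=e^{i\omega}$, form the transform $\sum_ks^k\zeta^{-k}$. In the rest of this proof, letters without a time index denote transforms. Put

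$$\tau=\sin^2(\omega/2),\qquad \sigma=\sin\omega,\qquad \delta=\zeta-1=-2\tau+i\sigma,\qquad \nu=\tfrac1\theta-\tfrac34>0 .$$

Then $|\delta|^2=4\tau$ and $\sigma^2=4\tau(1-\tau)$. The recursion gives

$$B^\top w=B^\top Bz+\delta z/\eta,\qquad r=-\delta(\eta S)^{-1}\xi.\tag{12}$$

By Parseval's identity, it suffices to prove $\widehat{\mathcal D}\ge4\tau\kappa\|s\|^2$ for every $\omega$, where

$$\widehat{\mathcal D}=4\tau\big(\|v\|^2+\|y\|_D^2+\|\xi\|_E^2\big)+\|\zeta(g+\xi)-f\|^2+\|x\|^2-\|f\|^2 .$$

*Step 1: the term in $v$.* Let $\mu=1+\frac34\delta$. Then

$$|\mu|^2=1-\tfrac34\tau\ge\tfrac14,\qquad \operatorname{Re}(\bar\mu\delta)=\tau,\qquad |\mu|^2-\mu=\tfrac34(\tau-i\sigma).$$

Multiplying the first equation of (12) by $z^*$ gives

$$(Bz)^*w=\mu\|Bz\|^2+\delta\Gamma,\qquad \Gamma:=\eta^{-1}\|z\|^2-\tfrac34\|Bz\|^2\ge\nu\|z\|^2 .$$

Here $Bz=(x+r,\ell)$ with $\ell=y-Ax$. From $\|v-\mu\ell\|^2\ge0$ we get

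$$\begin{aligned}
\|v\|^2&\ge2\operatorname{Re}(\bar\mu\,\ell^*v)-|\mu|^2\|\ell\|^2\\
&=|\mu|^2\big(\|\ell\|^2+2\|x+r\|^2\big)-2\operatorname{Re}\big(\mu\,x^*(x+r)\big)+2\tau\Gamma .
\end{aligned}$$

Since $g=r-Px$, we have $\|\ell\|^2\ge\|y\|^2-2\operatorname{Re}x^*r+2\|x\|_P^2$. Therefore

$$4\tau\|v\|^2\ge R_1+\tau\|y\|^2+8\tau^2\nu\|z\|^2,\tag{13}$$

where

$$R_1=(8\tau-6\tau^2)\big(\|r\|^2+\|x\|_P^2\big)+6\tau^2\big(\|x\|^2+\operatorname{Re}x^*r\big)+6\tau\sigma\operatorname{Im}x^*r .$$

*Step 2: the terms in $D$ and $E$.* We have $\eta^{-1}=(\frac34+\nu)\|B\|^2$ and $\|B(0,y)\|^2=\|y\|^2+\|g\|^2$. Hence

$$\|y\|_D^2\ge(\nu-\tfrac14)\big(\|y\|^2+\|g\|^2\big).\tag{14}$$

Put $\Lambda=\xi^*(\eta S)^{-1}\xi$ and $\Lambda_0=\Lambda-\frac34\|\xi\|^2$. Since $\eta\|S\|\le\theta$,

$$\|\xi\|_E^2=\Lambda_0-\tfrac14\|\xi\|^2,\qquad \Lambda_0\ge\nu\|\xi\|^2.\tag{15}$$

Define

$$\begin{aligned}
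R_2&=\|\zeta(g+\xi)-f\|^2+\|x\|^2-\|f\|^2-\tau\big(\|g\|^2+\|\xi\|^2\big),\\
R_3&=(6\tau-9\tau^2)\|\xi\|^2+(12\tau^2-10\tau)\operatorname{Re}\xi^*r+(2-6\tau)\,\sigma\operatorname{Im}\xi^*r .
\end{aligned}$$

By (12), $\xi^*r=-\delta\Lambda$. Thus $\operatorname{Re}\xi^*r=2\tau\Lambda$ and $\sigma\operatorname{Im}\xi^*r=-4\tau(1-\tau)\Lambda$. Substitution gives $R_3=(12\tau^2-8\tau)\Lambda_0$, that is,

$$4\tau\Lambda_0=R_3+12\tau(1-\tau)\Lambda_0 .$$

Combining this with (13)–(15),

$$\widehat{\mathcal D}\ge R_1+R_2+R_3+4\tau\nu\Big(\|y\|^2+\|g\|^2+3(1-\tau)\|\xi\|^2+2\tau\|z\|^2\Big).\tag{16}$$

*Step 3: $R_1+R_2+R_3\ge0$.* We have $g=r-Px$, $\xi=r+(I-P)x$ and $f=(I-P)x$. So, as forms in $(x,r)$, the three terms split over an orthonormal eigenbasis of $P$.

Consider one coordinate $(x_j,r_j)$, with eigenvalue $p\in[0,2]$, and put $t=1-p$. The coefficients are as follows.

| | $\lvert r_j\rvert^2$ | $\operatorname{Re}\bar x_jr_j$ | $\sigma\operatorname{Im}\bar x_jr_j$ | $\lvert x_j\rvert^2$ |
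|---|---|---|---|---|
| $R_1$ | $8\tau-6\tau^2$ | $6\tau^2$ | $6\tau$ | $(8\tau-6\tau^2)p+6\tau^2$ |
| $R_2$ | $4-2\tau$ | $6\tau t-(4-2\tau)p$ | $4t$ | $3\tau(t^2+p^2)+(2-4\tau)p$ |
| $R_3$ | $3\tau^2-4\tau$ | $(2\tau-6\tau^2)t$ | $(2-6\tau)t$ | $(6\tau-9\tau^2)t^2$ |

The column sums are $\alpha$, $2\gamma_1$, $2\gamma_2$ and $\beta$, where

$$\begin{aligned}
\alpha&=4+2\tau-3\tau^2\ge3,\\
\gamma_1&=4\tau-(2+3\tau-3\tau^2)p,\\
\gamma_2&=3-3(1-\tau)p,\\
\beta&=9\tau-3\tau^2+(2-14\tau+12\tau^2)p+(12\tau-9\tau^2)p^2 .
\end{aligned}$$

The determinant of this $2\times2$ Hermitian form is

$$\begin{aligned}
\alpha\beta-\gamma_1^2-\sigma^2\gamma_2^2={}&4p(2-p)+\tau^2(26-33\tau+9\tau^2)\\
&+p\tau(36-106\tau+114\tau^2-36\tau^3)\\
&+p^2\tau^2(99-144\tau+54\tau^2).
\end{aligned}$$

The two quadratics in $\tau$ decrease on $[0,1]$, to the values $2$ and $9$. With $\chi=1-\tau$, the cubic equals $8-14\chi+6\chi^2+36\chi^3$. This is at least $1$ for $0\le\chi\le\frac12$, and at least $8-2\chi>0$ for $\frac12\le\chi\le1$. Since also $4p(2-p)\ge0$, the determinant is nonnegative. As $\alpha>0$, the form is positive semidefinite.

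*Step 4: conclusion.* Since $\|x\|^2\le2\|\xi\|^2+2\|g\|^2$, the bracket in (16) is at least $\frac12\|z\|^2$. So $\widehat{\mathcal D}\ge2\tau\nu\|z\|^2$. Finally, (12) gives $\|v\|\le(\|B\|+2/\eta)\|z\|$, and the claim follows. ∎

**Lemma 7.** *Under the assumptions of Lemma 6, there is a constant $C$ such that, for all states $s,s'$, the differences $d^k=T^ks-T^ks'$ satisfy*

$$\sup_k\|d^k\|^2+\sum_k\|\Delta d^k\|^2\le C\|d^0\|^2 .$$

*Proof.* Below, $C$ denotes constants that depend only on $P$, $A$ and $\eta$.

Let $\mathcal N=\ker P\cap\ker A$. In an admissible sequence, $\Delta x\in\operatorname{ran}P+\operatorname{ran}A^\top=\mathcal N^\perp$. Constant sequences $(x,0,0)$ with $x\in\mathcal N$ are admissible, and subtracting one changes neither $\phi$ nor the increments. We may therefore work in the space of states with $x\perp\mathcal N$.

*Step 1: a stable continuation.* Let $Q$ be the orthogonal projector onto $\ker A^\top$. Define a linear map $T_0$ by (9) and

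$$v^+=(I-Q)y^++\tfrac12Qv .$$

Then $y^+-v^+=Q(y^+-\frac12v)=Q(y^++\Delta v)$. Hence each step of $T_0$ has $\phi=-2\|y^+-v^+\|^2\le0$.

We claim that $T_0^k\to0$. The components in $\ker A^\top$ decouple from the others and satisfy

$$Qv^+=\tfrac12Qv,\qquad Qy^+=(1-\eta)Qy+\eta Qv .$$

They tend to zero because $0<\eta<4/3$.

After one step, $(I-Q)v=(I-Q)y$. From then on, $z'=(x,(I-Q)y)$ satisfies $\Delta z'=-\eta B^\top Mz'$. Since $\langle Bz',Mz'\rangle\ge\|Mz'\|^2$,

$$\|z'^{+}\|^2\le\|z'\|^2-\eta(2-\theta)\|Mz'\|^2 .$$

Moreover, $\ker M=\mathcal N\times\ker A^\top$, and $z'$ is orthogonal to this space. So $z'\to0$, and the claim holds.

It follows that $I-T_0$ is invertible and that $\|T_0^k\|\le C\varrho^k$ for some $\varrho<1$.

*Step 2: truncation.* Fix $J\ge0$. Put $\bar d^k=d^k$ for $k\le J$, and $\bar d^k=T_0^{k-J}d^J$ for $k>J$. This sequence is admissible, decays geometrically, and has $\phi_k(\bar d)\le0$ for all $k$.

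Lemma 6 applies to $a^k=\bar d^k-T_0^kd^0$. Let $\Omega^2=\sum_k\|\Delta a^k\|^2<\infty$. Since $a^0=0$, the Cauchy-Schwarz inequality gives $\|a^k\|\le\sqrt k\,\Omega$. As $\phi$ is a fixed quadratic form in two consecutive states,

$$\phi_k(a)\le\phi_k(\bar d)+C\varrho^k\|d^0\|\big(\sqrt{k+1}\,\Omega+\|d^0\|\big).$$

Summing over $k$ gives $\kappa\Omega^2\le C\|d^0\|(\Omega+\|d^0\|)$, so $\Omega\le C\|d^0\|$. Consequently,

$$\sum_{k<J}\|\Delta d^k\|^2+\|(I-T_0)d^J\|^2\le\sum_k\|\Delta\bar d^k\|^2\le C\|d^0\|^2 .$$

The constant does not depend on $J$, and $I-T_0$ is invertible. The lemma follows. ∎

*Proof of Theorem 1(i).* Apply Lemma 7 with $s'$ a fixed point. The sequence $s^k$ is bounded and $\sum\|\Delta s^k\|^2<\infty$. By continuity of $T$, any cluster point $s^*$ is a fixed point. Lemma 7 also gives $\|s^k-s^*\|^2\le C\|s^j-s^*\|^2$ for all $k\ge j$, so $s^k\to s^*$. Since $u^+=z^++\Delta w$, the outputs have the same limit as $\tilde u^k$.

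Next apply Lemma 7 to $s^{j+1}$ and $s^j$. This gives $\|\Delta s^k\|^2\le C\|\Delta s^j\|^2$ for $k\ge j$, and hence

$$k\|\Delta s^k\|^2\le2C\sum_{j\ge\lfloor k/2\rfloor}\|\Delta s^j\|^2\to0 .$$

Since $\|\rho^k\|\le\|B^\top\rho^k\|=\|\Delta z^k\|/\eta$, inequality (8) gives $\operatorname{res}(u^k)^2=o(1/k)$.

Finally, let $\mathcal K$ be polyhedral, so that $T$ is piecewise affine. Robinson (1981) proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied to $(I-T)^{-1}$ at $0$, this gives $H,\varepsilon>0$ such that

$$\operatorname{dist}(s,\operatorname{Fix}T)\le H\|s-Ts\|\qquad\text{whenever }\|s-Ts\|\le\varepsilon .$$

Put $\Sigma_k=\sum_{j\ge k}\|\Delta s^j\|^2$. For all large $k$, Lemma 7 yields

$$\Sigma_k\le C\operatorname{dist}(s^k,\operatorname{Fix}T)^2\le CH^2(\Sigma_k-\Sigma_{k+1}).$$

So $\Sigma_k$ decays geometrically. The same then holds for $\|\Delta s^k\|$, for $\|s^k-s^*\|\le\sum_{j\ge k}\|\Delta s^j\|$, and for $\|u^k-u^*\|$. ∎

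## B Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* We have $\eta S\preceq\vartheta I$. Since $1+\|A\|^2\le\|S\|$, also $\eta(I+AA^\top)\preceq\vartheta I$. Therefore

$$E\succeq(1-\vartheta)(\eta S)^{-1}\succeq\frac{1-\vartheta}{\vartheta}I,\qquad D\succeq\frac{1-\vartheta}{\eta}I\succeq\frac{1-\vartheta}{\vartheta}AA^\top.\tag{17}$$

In particular, $W$ is positive definite. For the difference of two runs,

$$\|\Delta x\|^2\le2\|\Delta\xi\|^2+2\|\Delta g\|^2\le\frac{2\vartheta}{1-\vartheta}\big(\|\Delta\xi\|_E^2+\|\Delta y\|_D^2\big).$$

Also $\|f\|\le\|x\|$, because $0\preceq P\preceq2I$. Thus $W(\Delta s)\le\frac{1+\vartheta}{1-\vartheta}\mathcal D$. Together with (10) and $\phi\le0$, this proves (6).

Now consider a single run. By (6), $W(\Delta s^k)$ is nonincreasing. Summing (6) against a fixed point gives

$$k\,W(\Delta s^{k-1})\le\frac{1+\vartheta}{1-\vartheta}W(s^0-s^*).\tag{18}$$

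Write $\rho=(\rho_x,\rho_y)$. By (11), $\Delta\xi=-\eta S\rho_x$ and $\Delta y=-\eta(A\rho_x+\rho_y)$. Using (17),

$$\|\rho\|^2\le2\|\rho_x\|_S^2+\frac2{\eta^2}\|\Delta y\|^2\le\frac{2}{\eta(1-\vartheta)}W(\Delta s).$$

Since $P^2\preceq2P$, every $z=(x,y)$ satisfies

$$\|Mz\|^2\le4\|x\|_P^2+\|Ax\|^2+2\|A^\top y\|^2\le4\|S\|\|z\|^2 .$$

Inequality (8) and the monotonicity of $W(\Delta s^k)$ now give

$$\operatorname{res}(u^k)^2\le\Big(\frac4{1-\vartheta}+8\vartheta\Big)\frac{W(\Delta s^{k-1})}{\eta}\le\frac{6\,W(\Delta s^{k-1})}{\eta(1-\vartheta)}.\tag{19}$$

Finally, $S\succeq[\,I\ \ A^\top][\,I\ \ A^\top]^\top$ implies $\xi^\top S^{-1}\xi\le\|z\|^2$. Hence $W(s)\le\|w\|^2+\frac2\eta\|z\|^2$ for every state. Combining this with (18) and (19) proves (7). ∎

*Proof of Corollary 3.* Here $\|S\|\le4$, so (7) applies with $\eta=1/8$ and $\vartheta=1/2$. Moreau's decomposition gives $w^0=(0,\Pi_{\mathcal K}b)$. Also $w^*=u^*+(0,b-Ax^*)$ with $b-Ax^*\in\mathcal K$. Since $\Pi_{\mathcal K}$ is nonexpansive,

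$$\|w^0-w^*\|\le\|u^*\|+\|Ax^*\|\le2\|u^*\|.$$

Thus $\operatorname{res}(u^L)^2\le288\cdot20\,\|u^*\|^2/L\le76^2\|u^*\|^2/L$. ∎

## C Proofs of Proposition 4 and Theorem 1(ii)

An unstable fixed point does not by itself prove non-convergence, because a projection could send the iterate onto the stable subspace. The proofs below rule this out for the zero initialization.

*Proof of Proposition 4(i).* The primal iterates stay on the line spanned by $e$, which contains exactly one minimizer, the origin. So we may take $n=m=1$, $P=p$, $A=a$, $c=0$ and $b=1$. The solution is $u^*=0$.

Use the coordinates $s=(x,y,h)$ with $h=1+y-v$. Iteration (3) becomes

$$\begin{aligned}
x^+&=x-\eta\big[(p+p^2+a^2)x+(1+p)ay-ah\big],\\
y^+&=y-\eta\big[(p-1)ax+a^2y+h\big],\\
h^+&=h+2y^+-y-u_y^+,\qquad u_y^+=\max\{0,\ h+2y^+-y-1\}.
\end{aligned}$$

Write this as $s^+=Fs-u_y^+e_3$, where $F$ is a matrix and $e_3=(0,0,1)$. We have $s^0=e_3$ and $h^k\le1$ for all $k$. Moreover, $u_y^k=0$ whenever $h^k<1$.

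*Step 1: the spectrum of $F$.* With $\lambda=1+p+a^2$,

$$\det\big((1+\delta)I-F\big)=\delta^3+\eta(2+p+p^2+2a^2)\delta^2+\big(\eta+\eta^2\lambda(a^2+2p)\big)\delta+\eta^2p\lambda .$$

Substituting $\delta=\eta t$ and dividing by $\eta^2$ gives a polynomial in $(t,\eta)$ that equals $t+p\lambda$ at $\eta=0$. By the implicit function theorem, there is a real root $\delta_0=-\eta p\lambda+O(\eta^2)$.

By Vieta's formulas, the other two roots $\delta_\pm$ have sum $\eta\big((p-2)a^2-2\big)+O(\eta^2)$ and product $\eta+O(\eta^2)$. For small $\eta$ they are therefore complex conjugates, and

$$|1+\delta_\pm|^2=1+\eta\big((p-2)a^2-1\big)+O(\eta^2)>1 .$$

As $\eta\to0$, $F$ tends to the map $(x,y,h)\mapsto(x,y,h+y)$. So for small $\eta$ we also have $(F^{-1})_{33}>0$, $\zeta_0:=1+\delta_0\in(0,1)$ and $\eta\lambda<1$.

*Step 2: convergence of the output forces $s^k\to0$.* Suppose that $u_x^k=2x^k-x^{k-1}\to0$. Then $x^k\to0$. The relation $\xi^+=(1-\eta\lambda)\xi+\eta\lambda(1-p)x$ gives $\xi^k\to0$, and so $y^k\to0$. The update of $y$ then gives $h^k\to0$.

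*Step 3: contradiction.* Let $j$ be the last index with $h^j=1$. Then $F^is^j=s^{j+i}\to0$, so $Fs^j=\zeta_0s^j$ by Step 1. The second entry of $Fe_3$ is $-\eta\ne0$, so $j\ge1$. From $Fs^{j-1}=s^j+u_y^je_3$ we obtain

$$h^{j-1}=\zeta_0^{-1}+u_y^j\,(F^{-1})_{33}>1,$$

which is impossible. ∎

The remaining examples belong to the family

$$\min_{x\in\mathbb R}\ \tfrac p2x^2\quad\text{s.t.}\quad ax\le b_0,\quad -ax\le b_0,\qquad b_0>0.\tag{20}$$

The minimizer $x=0$ is strictly feasible, so every solution of (2) has zero multipliers.

Start from zero. By induction, $x^k=0$, the two entries of $y^k$ agree, and so do those of $v^k$. Indeed, for such a state the residual $\rho$ lies in $\ker M=\ker M^\top$, so the gradient $t$ satisfies $t=\rho=Bt$. The common entries obey

$$y^+=y-\eta^k(y-v+b_0),\qquad u_y^+=\max\{0,2y^+-v\},\qquad v^+=\max\{v-y^+,y^+\}.\tag{21}$$

*Proof of Proposition 4(ii).* Take $p=a=1/100$ and $b_0=10$ in (20). Then $\|B\|\le1+p+\sqrt2a<1.03$, so $1/\|B\|^2>12/13$. With the steps shown on the arrows, (21) moves $(y,v)$ as follows:

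$$(0,0)\xrightarrow{4/5}(-8,8)\xrightarrow{1/6}(-7,15)\xrightarrow{1/4}(-4,19).$$

It then repeats the cycle

$$(-4,19)\xrightarrow{12/13}(8,11)\xrightarrow{1/7}(7,7)\xrightarrow{3/10}(4,4)\xrightarrow{1/5}(2,2)\xrightarrow{9/10}(-7,9)\xrightarrow{1/6}(-6,15)\xrightarrow{2/11}(-4,19).$$

All steps lie in $[1/7,12/13]$ and $Bt=t$, so (4) holds. In every cycle, $u_y$ takes both of the values $0$ and $3$. ∎

*Proof of Theorem 1(ii).* There are three cases.

*Case $p>2$.* Take $P=pI_2$, $c=0$, and the constraints $ax_1\le1$ and $a'x_2\le0$, with $(p-2)a^2>1$. The iteration splits into two independent blocks. For large $a'$, the step $\eta=\theta/\|B\|^2$ is small enough for Proposition 4(i) to apply to the first block.

For the other two cases, take (20) with zero objective and $b_0=1$. Then $\|B\|^2=1+2a^2$, so the choice of $a$ realizes any $\eta\in(0,\theta]$. With $h=1+y-v$, (21) becomes

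$$\begin{bmatrix}y^+\\h^+\end{bmatrix}=F\begin{bmatrix}y\\h\end{bmatrix}-\begin{bmatrix}0\\u_y^+\end{bmatrix},\qquad F=\begin{bmatrix}1&-\eta\\1&1-2\eta\end{bmatrix},\qquad (y^0,h^0)=(0,1).$$

Here $u_y^+=\max\{0,\ y+(1-2\eta)h-1\}$. Again $h^k\le1$, and $u_y^k=0$ whenever $h^k<1$. The eigenvalues of $F$ are $\zeta_\pm=1-\eta\pm\sqrt{\eta(\eta-1)}$.

*Case $\theta=4/3$.* Take $\eta=4/3$. The first two steps give $(-\frac43,-\frac53)$ and $(\frac89,1)$. For all $j\ge0$,

$$(y^{2+j},h^{2+j})=\tfrac56(-1)^j\big(\tfrac23,1\big)+\tfrac16\,3^{-j}\,(2,1),$$

because the right side is an orbit of $F$ whose second entry never exceeds $1$. This sequence does not converge.

*Case $\theta>4/3$.* Choose $\eta=j_1/j_2\in(4/3,\theta)$ with $j_1$ a large prime and $j_2$ an integer. Then $\zeta_-<-1$ and $0<\zeta_+<1$. Both eigenvalues are irrational, since $j_1(j_1-j_2)$ is not a square.

Suppose that $u_y^k\to0$. Let $\alpha_\pm^k$ be the coordinates of $(y^k,h^k)$ along eigenvectors with second entry $1$. Then

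$$\alpha_\pm^{k+1}=\zeta_\pm\alpha_\pm^k+o(1),\qquad \alpha_+^k+\alpha_-^k=h^k\le1 .$$

Hence $\alpha_+^k\to0$, and $\alpha_-^k$ is bounded above. Since $\zeta_-<0$, the recursion shows that $\alpha_-^k$ is also bounded below. The finite number $\limsup|\alpha_-^k|$ then equals $|\zeta_-|$ times itself, so it is zero.

Thus $(y^k,h^k)\to0$. At the last index $j$ with $h^j=1$, the vector $(y^j,1)$ must be an eigenvector for $\zeta_+$. This vector and $F$ are rational while $\zeta_+$ is not, a contradiction. So $u_y^k\not\to0$, and $u^k$ does not converge to a solution.

In the first and third cases the state cannot converge either. Its limit would be a fixed point of $T$, and $u^k$ would then converge to a solution. ∎
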